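\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Phib}{\overline\Phi}
\title{Simultaneous inference for interaction trees\\ at the price of a single split}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Conditional confidence intervals for an interaction tree can be extremely wide below the root, and fixed-width simultaneous intervals pay for the search over $p$ covariates again at every level. We show that this search needs to be paid for only once. Under a Gaussian model with known diagonal covariance, we construct intervals that cover the interactions of all feasible trees simultaneously, in finite samples, for every design and every mean vector. The tree is the usual deterministic full-data tree, and it may be pruned by any rule. Under design conditions that allow all-midpoint search and weakly dependent covariates, the interval at a greedy split of depth $k$ is, with high probability, at most $\sqrt{2\log p}+O\{\sqrt{(k+1)\log\log(np)}\}$ standard errors long. Bonferroni adjustment over paths gives about $2\sqrt{2(k+1)\log p}$ or more. The leading term is the one that every valid procedure must pay for a tree with a single split, and its constant is sharp as the error level tends to zero. When a split clearly beats the other covariates at its own node, the leading term disappears, however close the contests at its ancestors were. The proof shows that changing a descendant's statistic may cost an ancestor its win but leaves it near the top of a suitable ranking.
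\end{abstract}

\section{Introduction}\label{sec:intro}
Subgroup analyses of randomized controlled trials (RCTs) look for baseline characteristics that change the effect of treatment. Interaction trees carry out this search recursively, choosing at each node the split with the strongest treatment interaction \citep{Su2009,Steingrimsson2019}. Their appeal lies in the lower levels, where combinations of characteristics appear. An analyst usually inspects the whole tree, prunes it, and reports the splits that look convincing. Intervals for this workflow should hold for all reported splits together and remain informative at depth.

One route is to condition on selection \citep{Lee2016}. \citet{Neufeld2022} developed it for regression trees. \citet{Nakamura2026} extended it to covariate-adjusted interaction trees with known unequal variances and a fixed pruning penalty, by proving that a split contrast is orthogonal to the contrasts below it. The resulting intervals are exact for individual splits, but their precision deteriorates with depth. In one setting of that paper, the median and 90th-percentile widths at the third level were $8.2$ and $47.2$, compared with $2.3$ and $2.9$ after sample splitting. Near-ties at ancestors can truncate the target statistic close to its observed value, and truncation can even make expected length infinite \citep{Kivaranovic2021}. Sample splitting \citep{Athey2016} and randomized growth \citep{Bakshi2024} avoid this behavior by fitting a different tree.

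A second route is to cover every target that could have been selected \citep{Berk2013}. With $p$ covariates available at each node, there are at least $p^{k+1}$ paths ending at depth $k$. Bonferroni intervals therefore have length about $2\sqrt{2(k+1)\log p}$ standard errors or more. For leaf means, \citet{Wager2015} obtained a uniform critical value of order $\sqrt{\log n\log p}$, in which $\log n$ is the order of the depth, and proved that this order cannot be improved over their class of trees. Hybrid intervals combine conditional and simultaneous ones \citep{Andrews2024,McCloskey2024}, and locally simultaneous inference corrects only for selections that were plausible \citep{Zrnic2024}. To our knowledge, no length bound for these methods removes the product of depth and $\log p$ when the ancestors were chosen in close contests.

We remove that product. The proposed procedure divides the ordinary $p$-value of a split by a weight. The weight measures how highly the splits on its path would have ranked had the tested interaction been at its hypothesized value. Our main results are as follows.
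\begin{enumerate}[label=(\roman*)]
\item The intervals cover all feasible paths simultaneously in finite samples, with no design condition (Theorem~\ref{thm:valid}). Cross-validated or manual pruning is therefore allowed.
\item Under a design condition, and for every mean vector, the interval at a greedy split has length at most $\sqrt{2\log p}$ plus a remainder. Each ancestor adds only an iterated logarithm to the square of this remainder (Theorem~\ref{thm:length}).
\item No valid procedure can improve the leading term at small error levels, even for one split (Theorem~\ref{thm:lower}).
\end{enumerate}

The validity argument has precedents. It is a Bonferroni bound with data-dependent weights, each independent of its own $p$-value \citep{Ignatiadis2021,Ignatiadis2024}. Obtaining an error budget by conditioning on the nuisance statistic follows \citet{Fithian2022}, and \citet{Goeman2024} explain why unconditional procedures can improve on conditional ones. Intervals for a winner that extend mainly in one direction appear in \citet{Benjamini2019}. The new contributions are the weights and the length theorem. They use the orthogonality of \citet{Nakamura2026} for a new purpose. Moving the target statistic leaves the winning score of every ancestor unchanged. Competitors can overtake that score, which is what truncates the conditional law, but we prove that only a few essentially different competitors can do so.

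Section~\ref{sec:setup} describes the trial and the tree. Section~\ref{sec:proposed} gives the procedure, Section~\ref{sec:theory} its guarantees, and Section~\ref{sec:discussion} their limits. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:further} a counterexample and a consequence for regression trees.

\section{Problem setup and interaction trees}\label{sec:setup}

\subsection{RCT setting}
Participant $i=1,\ldots,n$ has covariates $X_i\in\R^p$, treatment $A_i\in\{0,1\}$ and outcome $Y_i$. We condition on the design $\mathcal D=(X,A)$ unless stated otherwise. The matrix $B$ holds a prespecified prognostic basis that includes an intercept.

\begin{assumption}[Gaussian sampling]\label{ass:gauss}
Given $\mathcal D$, $Y\sim N_n(\mu,\sigma^2V)$. The mean $\mu\in\R^n$ is arbitrary, while $\sigma>0$ and the positive diagonal matrix $V$ are known.
\end{assumption}

Write $y=V^{-1/2}Y/\sigma=\nu+\varepsilon$, where $\varepsilon\sim N_n(0,I)$. The standard normal density and upper tail are $\phi$ and $\Phib$.

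\subsection{Interaction trees}
We identify a region $R$ with the participants it contains. Order them by variable $j$, breaking ties by index. The split $s=(j,r)$ sends the first $r$ to the left child. We call $r$ its \emph{cut} and write $n_s=n_r=\min(r,|R|-r)$.

We use the generalized least-squares (GLS) contrasts of \citet{Nakamura2026}. Let $h_s$ indicate the left child. Within $R$, regress $A\odot h_s$ on $[B,A,h_s]$ with weights $1/V_{ii}$, and extend the residual $v_s$ by zero. With $d_s^2=v_s\trans V^{-1}v_s$, the interaction estimate and its target are
\[
T_s=v_s\trans V^{-1}Y/d_s^2,\qquad \theta_s=v_s\trans V^{-1}\mu/d_s^2 .
\]
Proposition~1 of that paper gives the causal reading of $\theta_s$. In particular, under causal identification and a correct control prognosis, it is the difference between the two children's treatment effects when these are constant within each child. We measure everything in units of the standard error $\sigma/d_s$:
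\[
u_s=V^{-1/2}v_s/d_s,\qquad S_s(x)=u_s\trans x,\qquad m_s=u_s\trans\nu .
\]
Then $\norm{u_s}=1$, $S_s(y)=d_sT_s/\sigma$ and $m_s=d_s\theta_s/\sigma$.

\begin{assumption}[Greedy growth]\label{ass:growth}
The root has depth zero and the maximum depth is $D$. Each region $R$ of depth less than $D$ has a set $\mathcal S(R)$ of eligible splits, determined by $\mathcal D$ and $R$, all with $d_s>0$. If this set is nonempty, $R$ is split by maximizing $|S_s(y)|$, with a fixed rule for ties.
\end{assumption}

A \emph{feasible path} $\gamma$ of depth $k<D$ consists of regions $R_0,\ldots,R_k$ and splits $s_i\in\mathcal S(R_i)$, where $R_0$ is the root and $R_{i+1}$ is a child of $s_i$. These regions are also called feasible. The target of $\gamma$ is its last split, whose quantities we denote by $u_\gamma,m_\gamma,d_\gamma$ and $S_\gamma=S_{s_k}(y)$. The path is \emph{grown} if each $s_i$ is the greedy choice at $y$. There are at most $(2np)^D$ feasible paths, and at most as many feasible regions.

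\begin{lemma}[{\citealp[Lemma~1]{Nakamura2026}}]\label{lem:orth}
On a feasible path of depth $k$, $u_{s_i}\trans u_\gamma=0$ for all $i<k$.
\end{lemma}
The reason is that, on $R_k$, the vector $v_{s_i}$ is a combination of $A$ and the columns of $B$, and $v_{s_k}$ is orthogonal to these in the weighted inner product.

\subsection{Outcome reuse and the inferential problem}
For a fixed path put
\[
y_\gamma(t)=y+(t-S_\gamma)u_\gamma,\qquad
\mathcal J_\gamma=\{t:\gamma\text{ is grown at }y_\gamma(t)\}.
\]
The line $y_\gamma(\cdot)$ depends on $y$ only through $y-S_\gamma u_\gamma$, which is independent of $S_\gamma\sim N(m_\gamma,1)$. Conditional inference on the growth event divides Gaussian tail masses by $\int_{\mathcal J_\gamma}\phi(t-m)\,dt$. This denominator gives no credit to a value of $t$ at which one ancestor narrowly loses, so it can be arbitrarily small. We replace it by a quantity that gives partial credit, and we require familywise coverage in place of conditional coverage.

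\section{Proposed simultaneous inference procedure}\label{sec:proposed}

\subsection{Path weights}\label{sec:weights}
Fix a region $R$ and a vector $x\in\R^n$. An item of rank $i$ receives weight
\[
\omega(i)=\frac{1}{i\{1+\log(2np)\}} .
\]
Ties are broken in a fixed order, so these weights sum to at most one in each ranking below.

\paragraph{Variables.}
The \emph{score} of variable $j$ is the maximum of $|S_s(x)|$ over its eligible splits. Let $\operatorname{rk}(j\mid x)$ be its rank, with the largest score first.

\paragraph{Cuts.}
Neighboring cuts have almost equal statistics, so we rank them in blocks. Fix $j$, write $S_r=S_{(j,r)}$, and put $J=\lceil\log_2n\rceil$. A \emph{block of level $\ell$} is a set $\{a2^\ell,\ldots,(a+1)2^\ell-1\}$ with $a$ an integer. Let $I'\subseteq I$ be blocks of lengths $M\le N$. For a sign $\varsigma$, the \emph{deficit} of $I'$ in $I$ is
\begin{equation}\label{eq:deficit}
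\min_{r'\in I'}\ \max_{r\in I}\ \frac{\varsigma S_r(x)-\varsigma S_{r'}(x)}{g(r,r')},
\qquad g(r,r')=\sqrt M+\frac{|r-r'|}{\sqrt N}.
\end{equation}
Here $r,r'$ range over eligible cuts, and the deficit is infinite if $I'$ has none.

Given $\varsigma$ and levels $J\ge\ell_1\ge\ell_2\ge\ell_3\ge\ell_4=0$, a cut $r$ lies in nested blocks $I_1\supseteq\cdots\supseteq I_4=\{r\}$ of these levels. Rank the level-$\ell_1$ blocks that meet $\{1,\ldots,|R|-1\}$ by the smallest $n_{r'}$ among their cuts, in increasing order, and let $i_1$ be the rank of $I_1$. For $b=2,3,4$, let $i_b$ be the rank of $I_b$ among the level-$\ell_b$ blocks of $I_{b-1}$, by increasing deficit. The weight of the cut is
\[
\omega_j(r\mid x)=\frac1{2(J+1)^3}\sum_{\varsigma,\ell_1,\ell_2,\ell_3}\ \prod_{b=1}^4\omega(i_b).
\]
Summing successively over $I_4,\ldots,I_1$ shows that $\sum_r\omega_j(r\mid x)\le1$.

\paragraph{Splits and paths.}
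For $s=(j,r)\in\mathcal S(R)$ and a path of depth $k$, define
\begin{align}
\pi_R(s\mid x)&=\Bigl(1-\frac1{2D}\Bigr)\ind\{s\text{ is greedy at }x\}
+\frac{1}{4D|\mathcal S(R)|}
+\frac{\omega\{\operatorname{rk}(j\mid x)\}\,\omega_j(r\mid x)}{4D},\label{eq:node}\\
\pi(\gamma\mid x)&=\frac1{2^kD}\prod_{i=0}^k\pi_{R_i}(s_i\mid x).\label{eq:path}
\end{align}
There are $D$ depths and $2^k$ node addresses at depth $k$. Hence
\begin{equation}\label{eq:budget}
\sum_\gamma\pi(\gamma\mid x)\le1\qquad\text{for every }x\in\R^n.
\end{equation}

\subsection{Proposed tests and confidence intervals}
To test $m_\gamma=m$, average the path weight over the hypothesized law of the target statistic and use the result to adjust the ordinary $p$-value:
\begin{equation}\label{eq:pvalue}
Q_\gamma(m)=\int\pi\{\gamma\mid y_\gamma(t)\}\,\phi(t-m)\,dt,\qquad
p_\gamma(m)=\frac{2\Phib(|S_\gamma-m|)}{Q_\gamma(m)} .
\end{equation}
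For $0<\alpha<1$, let $\mathcal C_\gamma$ be the smallest closed interval containing $\{m:p_\gamma(m)>\alpha\}$. The interval for the interaction is $(\sigma/d_\gamma)\mathcal C_\gamma$.

\begin{algorithm}[ht]
\caption{Simultaneous inference for reported treatment interactions}
\begin{algorithmic}[1]
\Require $\mathcal D,Y,B,\sigma,V$, eligibility rules, maximum depth $D$, level $\alpha$
\State Grow the tree on all observations and choose the splits to report by any rule.
\For{each reported split, with path $\gamma$}
\State Evaluate \eqref{eq:path} along $y_\gamma(t)$, keeping the regions of $\gamma$ fixed.
\State Compute \eqref{eq:pvalue} and report $\min\{1,p_\gamma(0)\}$ and $(\sigma/d_\gamma)\mathcal C_\gamma$.
\EndFor
\end{algorithmic}
\end{algorithm}

Only the $k+1$ regions on the path are visited. All ranks are determined by the order of polynomially many affine functions of $t$, so $Q_\gamma(m)$ is a weighted sum of polynomially many Gaussian interval probabilities. Alternatively, the integral may be replaced by an average over $t=m+\zeta_b$, where the $\zeta_b$ are independent standard normal draws. Theorem~\ref{thm:valid} holds for any number of draws.

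\section{Theoretical analysis}\label{sec:theory}
We first establish validity and two deterministic bounds. We then show that the weight of a grown path is stable along its line, deduce the length bound, and prove that its leading term is necessary.

\subsection{Finite-sample validity}
\begin{theorem}[Coverage of all feasible paths]\label{thm:valid}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:growth}, for every design and every $\mu$,
\[
\Prob\{p_\gamma(m_\gamma)>\alpha\text{ for every feasible path }\gamma\}\ge1-\alpha .
\]
Thus the intervals $\mathcal C_\gamma$ cover simultaneously on every outcome-dependent collection of feasible paths. The same is true for any measurable positive weights satisfying \eqref{eq:budget}.
\end{theorem}

\begin{proposition}[Deterministic bounds]\label{prop:det}
Let $\gamma$ have depth $k$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal C_\gamma$ contains the unadjusted interval, and every $m\in\mathcal C_\gamma$ satisfies
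\[
(m-S_\gamma)^2\le2\log(1/\alpha)+2(k+1)\log(8D^2np).
\]
\item Let $\Phib(c)=\alpha/(2^{k+3}D)$. If $[S_\gamma-c-1,S_\gamma+c+1]\subseteq\mathcal J_\gamma$, then $\mathcal C_\gamma\subseteq[S_\gamma-c,S_\gamma+c]$.
\end{enumerate}
\end{proposition}
Length is thus always bounded. When the path is chosen with room to spare, the adjustment is essentially that for a prespecified tree. The remaining results require no such separation.

\subsection{Design conditions and stability of the weights}
The conditions involve an integer parameter
\begin{equation}\label{eq:L}
L\ge\max\{L_0,\ D\log(2np),\ \log(1/\alpha)\},
\end{equation}
where $L_0$ is a sufficiently large absolute constant. The procedure does not use $L$, and the length bound depends on it only through $\log L$. Let $e_i$ denote the $i$th coordinate vector.

\begin{assumption}[Regular design]\label{ass:design}
The following hold in every feasible region.
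\begin{enumerate}[label=(\roman*)]
\item Each eligible split satisfies $\norm{u_s}_\infty\le L/\sqrt{n_s}$ and $\norm{u_s}_1\le L\sqrt{n_s}$.
\item Each variable either has at most $L$ eligible cuts, or its eligible cuts are consecutive and adjacent ones satisfy
\[
u_r-u_{r-1}=c_re_{i(r)}+\rho_r,\qquad L^{-1}\le|c_r|\sqrt{n_r}\le L,\qquad\norm{\rho_r}\le L/n_r,
\]
where $i(r)$ is the participant in position $r$.
\item Either $p\le L$, or any set of at most $L^8$ eligible splits on distinct variables has a Gram matrix $(u_s\trans u_{s'})$ with eigenvalues in $[L^{-1},L]$.
\end{enumerate}
\end{assumption}
Part (i) limits leverage. Part (ii) says that the statistic moves locally like a random walk as the cut advances. Part (iii) is a sparse eigenvalue condition, which limits the dependence among covariates. All three hold under the covariate model of \citet{Wager2015}.

\begin{proposition}[Randomized trials with all-midpoint search]\label{prop:design}
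Fix $0<c_0<1/2$. Let the $X_i$ be independent with a common density between $c_0$ and $1/c_0$ on $[0,1]^p$. Let the $A_i$ be independent of each other and of $X$, with a common treatment probability in $[c_0,1-c_0]$. Suppose $V_{ii}\in[c_0,1/c_0]$ is a fixed function of $A_i$, and the basis is a fixed finite set of polynomials in a fixed number of covariates. Suppose the eligible cuts of each variable are consecutive and satisfy $n_s\ge L^{40}$. If $L$ satisfies \eqref{eq:L} and exceeds a constant depending only on $c_0$ and the basis, then Assumption~\ref{ass:design} holds with probability at least $1-e^{-L}$ over $\mathcal D$.
\end{proposition}

For a grown path, let $S_\gamma^{(2)}$ be the largest score at $y$, in the target region, among variables other than the selected one. It is zero if there is no other variable.

\begin{theorem}[Stability of the path weight]\label{thm:stable}
Under Assumptions~\ref{ass:gauss}--\ref{ass:design}, for every $\mu$ there is an event of probability at least $1-e^{-L}$ on which every grown path, of any depth $k$, satisfies
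\[
\pi\{\gamma\mid y_\gamma(t)\}\ge p^{-1}L^{-78(k+1)}\qquad\text{whenever }|t-S_\gamma|\le2L .
\]
The factor $p^{-1}$ can be omitted if also $|t|\ge\min\{|S_\gamma|,\,S_\gamma^{(2)}+1\}$.
\end{theorem}
The factor $p^{-1}$ occurs once, at the target. An ancestor never contributes it, even if that ancestor is the largest of $p$ pure-noise scores.

\subsection{Interval length}
\begin{theorem}[The covariate search is paid for once]\label{thm:length}
Put
\[
a_k^2=2\log(1/\alpha)+160(k+1)\log L,\qquad b_k^2=2\log p+a_k^2 .
\]
On the event of Theorem~\ref{thm:stable}, every grown path of depth $k$ satisfies
\[
-b_k\le\operatorname{sign}(S_\gamma)(m-S_\gamma)\le a_k\qquad\text{for all }m\in\mathcal C_\gamma .
\]
In particular,
\[
\boxed{\quad\operatorname{length}(\mathcal C_\gamma)\le\sqrt{2\log p}+2a_k.\quad}
\]
If also $|S_\gamma|\ge S_\gamma^{(2)}+b_k+1$, then $\mathcal C_\gamma\subseteq[S_\gamma-a_k,S_\gamma+a_k]$.
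\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Proposition~\ref{prop:design}, fix $\alpha$, take $L=\lceil D\log(2np)\rceil$, and let $n\to\infty$ with $D\log\log(np)=o(\log p)$. With probability tending to one, uniformly in $\mu$,
\[
\max_{\gamma\ \mathrm{grown}}\operatorname{length}(\mathcal C_\gamma)\le\{1+o(1)\}\sqrt{2\log p}.
\]
\end{corollary}
Indeed, the condition gives $\log L=O\{\log\log(np)\}$ and hence $a_{D-1}^2=o(\log p)$. When $p$ is a power of $n$, it allows any depth $D=o(\log n/\log\log n)$. At depth $k$, the interval is then shorter than the Bonferroni interval over paths by a factor of at least $\{2-o(1)\}\sqrt{k+1}$. For fixed $p$ and $D$, Theorem~\ref{thm:length} gives length $O(\sqrt{\log\log n})$.

\subsection{A matching lower bound for one split}
\begin{theorem}[The leading term is necessary]\label{thm:lower}
Let $D=1$, and suppose the root has $p$ eligible splits with orthonormal contrasts. For each $0<\delta<1$ there are $\alpha_0>0$ and $p_0$ such that the following holds when $\alpha\le\alpha_0$ and $p\ge p_0$. If an interval covers the standardized target of the greedy split with probability at least $1-\alpha$ for every $\mu$, then for some $\mu$ its length is at least $(1-\delta)\sqrt{2\log p}$ with probability at least $1/2$.
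\end{theorem}
Such designs satisfy Assumption~\ref{ass:design} when, for example, $V=I$, the basis is the intercept, the arms have equal size, and the covariates are balanced $\pm1$ columns that are orthogonal within each arm. The theorem requires only marginal coverage of one selected target, so it also applies to conditional and hybrid intervals.

\section{Discussion}\label{sec:discussion}
Wide intervals at deep nodes are not an unavoidable consequence of growing the tree on all the data. The deterministic tree admits intervals that have bounded length, hold for all splits together, and survive any pruning rule. In the regime of Corollary~\ref{cor:main}, covering the whole tree costs, to first order, what Theorem~\ref{thm:lower} requires for a single split. Sample splitting avoids the term $\sqrt{2\log p}$ by selecting on part of the sample. Theorem~\ref{thm:length} shows that the full-data tree incurs this term only where the split's own variable has a close competitor.

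The guarantee is unconditional. By Markov's inequality, familywise coverage given the grown tree is at least $1-\alpha/\beta$ outside a set of trees of probability $\beta$, but coverage conditional on each tree is not asserted. We retain the Gaussian model, known covariance and projection target of \citet{Nakamura2026}.

The exponents in the proofs are crude, and Theorem~\ref{thm:length} and Proposition~\ref{prop:design} should be read as asymptotic statements. They do not affect the procedure or its finite-sample validity. We have not compared lengths numerically. At moderate sample sizes, other weights satisfying \eqref{eq:budget} may be more efficient than \eqref{eq:node}. It also remains open whether the term $(k+1)\log L$ can be reduced to $k+\log L$.

\appendix
\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}
\begin{proof}
Fix a feasible path. The weight $Q_\gamma(m_\gamma)$ is a function of $y-S_\gamma u_\gamma$, so it is independent of the uniform variable $2\Phib(|S_\gamma-m_\gamma|)$. It also equals $\E\{\pi(\gamma\mid y)\mid y-S_\gamma u_\gamma\}$. Therefore
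\[
\Prob\{p_\gamma(m_\gamma)\le\alpha\}\le\alpha\,\E Q_\gamma(m_\gamma)=\alpha\,\E\pi(\gamma\mid y).
\]
Sum over $\gamma$ and use \eqref{eq:budget}. The Monte Carlo weight has the same expectation and is also independent of $S_\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}
\begin{proof}
The second term of \eqref{eq:node} gives $(8D^2np)^{-(k+1)}\le Q_\gamma(m)\le1$. Since $2\Phib(x)\le e^{-x^2/2}$ for $x\ge0$, part (a) follows.

On $\mathcal J_\gamma$, the first term of \eqref{eq:node} makes the path weight at least $w=2^{-k-1}/D$. Let $x=|m-S_\gamma|\ge c$. Integrating over the half of $[S_\gamma-c-1,S_\gamma+c+1]$ on the side of $m$ gives
$Q_\gamma(m)\ge w\{\Phib(x-c-1)-\Phib(x)\}$.
By log-concavity, $\Phib(x-c-1)/\Phib(x)$ is nondecreasing in $x$. Hence
\[
p_\gamma(m)\le\frac{2\Phib(c)}{w\{\Phib(-1)-\Phib(c)\}}\le\frac{4\Phib(c)}{w}=\alpha.\qedhere
\]
\end{proof}

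\subsection{Counting near-winners}
The regions of a grown tree are random. We therefore need bounds on near-ties whose failure probabilities can be summed over all feasible regions. Put $K=10L$. Numerical inequalities below use $L\ge L_0$.

\begin{lemma}[Counting by shifts]\label{lem:count}
Let $\Omega$ be a set of size at most $e^{2L}$. Let $\mathcal A(x),\mathcal B(x)\subseteq\Omega$ depend measurably on $x\in\R^n$, with $|\mathcal B(x)|\le v$ for an integer $v\ge K$. Suppose that each $K$-subset $F\subseteq\Omega$ has a vector $h_F$ with $\norm{h_F}\le1$ such that, for all $x$,
\[
F\subseteq\mathcal A(x)\quad\Longrightarrow\quad F\subseteq\mathcal B(x+h_F).
\]
If $\xi$ is Gaussian with identity covariance and any mean, then $\Prob\{|\mathcal A(\xi)|\ge8v\}\le2e^{-K}$.
\end{lemma}
\begin{proof}
Under the law of $\xi+h$, its log likelihood ratio with respect to the law of $\xi$ is $N(\norm h^2/2,\norm h^2)$. For $\norm h\le1$, this exceeds $7L+1/2$ with probability at most $e^{-49L^2/2}$. Since $7L+1/2\le K$,
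\[
\Prob\{F\subseteq\mathcal A(\xi)\}\le e^K\,\Prob\{F\subseteq\mathcal B(\xi)\}+e^{-49L^2/2}.
\]
Summing over the at most $e^{20L^2}$ sets $F$ gives $\E\binom{|\mathcal A(\xi)|}{K}\le e^K\binom vK+1\le2e^K\binom vK$. Now use Markov's inequality, $\binom{8v}K\ge8^K\binom vK$, and $8>e^2$.
\end{proof}

\begin{lemma}[Variables]\label{lem:var}
Suppose Assumption~\ref{ass:design} holds and $p>L$. Fix a feasible region and put $\eta=L^{-2}$.
\begin{enumerate}[label=(\alph*)]
\item If $\norm h\le2L$, at most $L^5\norm h^2$ variables have an eligible split with $|u_s\trans h|>\eta$.
\item For every $\mu$, with probability at least $1-2e^{-K}$, at most $16L^{13}$ variables have a score at $y$ within $\eta$ of the largest score.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: few variables move.}
If $q\le L^8$ splits on distinct variables have $|u_s\trans h|>\eta$, the upper eigenvalue bound gives $q\eta^2\le L\norm h^2$. Thus $q\le L^5\norm h^2\le4L^7$. In particular $q=L^8$ is impossible, and (a) follows.

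\emph{Step 2: representative cuts.}
We choose at most $L^8$ eligible cuts of each variable so that every eligible contrast of that variable is within distance $\eta$ of a chosen one. This is immediate for a variable with at most $L$ cuts. Otherwise, for each power of two $b$, the cuts with $b\le n_r<2b$ form at most two runs of at most $b$ integers each. Divide each run into $4L^6$ pieces of diameter at most $b/(4L^6)$. Within a piece, Assumption~\ref{ass:design}(ii) gives
\[
\norm{u_r-u_{r'}}\le L\sqrt{|r-r'|/b}+L|r-r'|/b\le\eta .
\]
Choose one eligible cut from each piece that has one. There are at most $8L^6(J+1)\le L^8$ pieces.

\emph{Step 3: the shift.}
Let $\Omega$ be the set of pairs $(\varsigma,s)$ of a sign and a representative split. Write $S^*(x)$ for the largest score. For each variable with score at least $S^*(x)-\eta$, put one element in $\mathcal A(x)$: the representative of its best split, with the sign of that best split's statistic. Let $\mathcal B(x)$ contain all signed representatives of the $L^5$ highest-ranked variables, so $v=2L^{13}$.

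Only sets $F$ on distinct variables can lie in $\mathcal A(x)$. For such a set, let $h_F$ be the minimum-norm solution of $\varsigma u_s\trans h=4\eta$ for $(\varsigma,s)\in F$. The lower eigenvalue bound gives $\norm{h_F}^2\le16\eta^2KL\le1$. Suppose $F\subseteq\mathcal A(x)$. By Step 2, each variable in $F$ has score at least $S^*(x)-\eta+3\eta$ at $x+h_F$. By (a), at most $L^5$ variables have score above $S^*(x)+\eta$ there. Hence $F\subseteq\mathcal B(x+h_F)$, and Lemma~\ref{lem:count} proves (b).
\end{proof}

\begin{lemma}[Blocks of a random walk with arbitrary drift]\label{lem:walk}
Divide an interval of $N\le e^{2L}$ integers into blocks of length $M$, and let $E$ be a subinterval. For $r\in E$ put
\[
Z_r=f(r)+\sum_{\min E<r'\le r}c'_{r'}\varepsilon_{i(r')},
\]
where $f$ and the coefficients are deterministic, the indices $i(r')$ are distinct, and $|c'_{r'}|\ge1$. Let $0<\kappa\le1/(7K)$. Call a block \emph{near-winning} if it contains $r'\in E$ with $Z_r-Z_{r'}\le\kappa g(r,r')$ for all $r\in E$. With probability at least $1-2e^{-K}$, at most $24K^2$ blocks are near-winning.
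\end{lemma}
\begin{proof}
Put $a=\kappa\sqrt M$ and $b=\kappa/\sqrt N$, so $bM\le a$. For $q=1,\ldots,K$, list the $3K$ blocks with the largest maxima of $Z_r+b(2q-K-1)r$. Let $\mathcal B$ be the union of these lists, so $v=3K^2$, and let $\mathcal A$ be the set of near-winning blocks.

\emph{Step 1: the shift.}
Let $F$ consist of blocks $F_1,\ldots,F_K$ with left endpoints $r_1<\cdots<r_K$. Define
\[
H_1(r)=-b\sum_{q=1}^K|r-r_q|,\qquad
H_2(r)=4a\Bigl\{1-\frac{\operatorname{dist}(r,\bigcup_qF_q)}M\Bigr\}_+ .
\]
The increments of $H_1$ have Euclidean norm at most $Kb\sqrt N=K\kappa$. At most $2KM$ increments of $H_2$ are nonzero, each of size at most $4a/M$, so their norm is at most $4\kappa\sqrt{2K}$. Let coordinate $i(r)$ of $h_F$ be the increment of $H_1+H_2$ at $r$ divided by $c'_r$, and let the other coordinates be zero. Then $\norm{h_F}\le7K\kappa\le1$. Adding $h_F$ to $\varepsilon$ adds $H_1+H_2$ to $Z$, up to a constant.

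\emph{Step 2: each block enters its list.}
Suppose $F\subseteq\mathcal A$, and let $r'\in F_q$ witness that $F_q$ is near-winning. Put $G_q(r)=H_1(r)+b(2q-K-1)r$. Then
\[
G_q(r)+b|r-r_q|=b\sum_{l<q}(r-|r-r_l|)+b\sum_{l>q}(-r-|r-r_l|),
\]
and every term on the right is maximal at $r'$. Therefore
\[
G_q(r)-G_q(r')\le-b|r-r_q|+b|r'-r_q|\le-b|r-r'|+2a .
\]
Let $r\in E$ lie outside the at most $3K$ blocks that belong to $F$ or adjoin one of its members. Then $H_2(r)=0$, while $H_2(r')=4a$ and $Z_r-Z_{r'}\le a+b|r-r'|$. Thus $Z+G_q+H_2$ is smaller at $r$ than at $r'$ by at least $a$. After the shift, $F_q$ is consequently in the $q$th list. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
\begin{proof}
Put $\Lambda=L^{16}$.

\emph{Step 1: the event.}
Consider a feasible region and a variable with more than $L$ eligible cuts. Call a block $I$ of length $N$ \emph{interior} if $n_I=\min_{r\in I}n_r\ge\Lambda N/2$. On such a block, $n_I\le n_r\le2n_I$. For a sign $\varsigma$ and eligible $r\in I$, put $U_r(x)=\varsigma L\sqrt{2n_I}\,S_r(x)$. By Assumption~\ref{ass:design}(ii),
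\begin{equation}\label{eq:incr}
U_r(x)-U_{r-1}(x)=c'_rx_{i(r)}+(\rho'_r)\trans x,\qquad
1\le|c'_r|\le2L^2,\qquad\norm{\rho'_r}\le\frac{2L^2}{\sqrt{\Lambda N}} .
\end{equation}
Let $Z$ be the walk of Lemma~\ref{lem:walk} on the eligible cuts of $I$, with these coefficients and $f(r)=U_r(\nu)$. We require the following in all feasible regions:
\begin{enumerate}[label=(E\arabic*)]
\item $|\rho_r\trans\varepsilon|\le L\norm{\rho_r}$ for every remainder in Assumption~\ref{ass:design}(ii);
\item the conclusion of Lemma~\ref{lem:var}(b), if $p>L$;
\item the conclusion of Lemma~\ref{lem:walk}, with $\kappa=15L^{-4}$, for every such variable, interior block, sign, and power of two $M\le N$.
\end{enumerate}
There are at most $e^L$ regions, and at most $e^{4L}$ requirements in total. Each fails with probability at most $2e^{-10L}$. All therefore hold with probability at least $1-e^{-L}$.

Work on this event. Fix a grown path and $x=y_\gamma(t)=y+\tau u_\gamma$, where $|\tau|\le2L$. Let $n_*=n_{s_k}$ be the smaller child size of the target. We bound $\pi_R(s\mid x)$ for each split $s=(j,r_0)$ on the path.

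\emph{Step 2: the rank of the variable.}
If $p\le L$, the rank is at most $L$. Suppose $p>L$. If $s$ is an ancestor of the target, Lemma~\ref{lem:orth} gives $S_s(x)=S_s(y)$. The score of $j$ at $x$ is therefore at least the largest score at $y$. A variable ranked ahead of $j$ at $x$ must either have been within $\eta$ of that largest score at $y$, or have a split whose statistic moved by more than $\eta$. Lemma~\ref{lem:var}(a) and (E2) give
\begin{equation}\label{eq:rank}
\operatorname{rk}(j\mid x)\le1+16L^{13}+4L^7\le L^{14}.
\end{equation}
At the target, $S_s(x)=t$. If $|t|\ge|S_\gamma|$, the same argument applies. If $|t|\ge S_\gamma^{(2)}+1$, every variable ranked ahead of $j$ has moved by more than $\eta$, so \eqref{eq:rank} again holds. In the remaining case we use $\operatorname{rk}(j\mid x)\le p$.

\emph{Step 3: the choice of levels.}
We bound one term of $\omega_j(r_0\mid x)$. Take $\varsigma$ with $\varsigma S_s(y)=|S_s(y)|$, and
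\[
\ell_1=\lfloor\log_2(n_s/\Lambda)\rfloor_+,\quad
\ell_2=\min\{\ell_1,\lceil\log_2(\Lambda n_*)\rceil\},\quad
\ell_3=\min\{\ell_2,\lfloor\log_2(n_*/\Lambda)\rfloor_+\}.
\]
Since $2^{\ell_1}>n_s/(2\Lambda)$, counting blocks from the two ends gives $i_1\le8\Lambda$. Also $i_3\le2^{\ell_2-\ell_3}\le4\Lambda^2$.

It remains to bound $i_2$ and $i_4$. A rank is one if its two levels coincide. It is at most $L$ if the variable has at most $L$ eligible cuts. In all other cases, the enclosing block $I$ has length $N\le n_s/\Lambda$ and is therefore interior. Moreover, its sub-block length $M$ satisfies
\begin{equation}\label{eq:scales}
M\ge\Lambda n_*\quad\text{(for $i_2$)}\qquad\text{or}\qquad N\le n_*/\Lambda\quad\text{(for $i_4$)}.
\end{equation}

\emph{Step 4: the perturbation is small at these scales.}
Take eligible $r,r'\in I$. By Assumption~\ref{ass:design}(i) and \eqref{eq:scales}, the sum of $|u_{\gamma,i}|$ over the participants between these cuts is at most
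\[
L\min\{|r-r'|/\sqrt{n_*},\sqrt{n_*}\}\le L\Lambda^{-1/2}g(r,r').
\]
By (E1), each remainder satisfies $|(\rho'_r)\trans(\varepsilon+\tau u_\gamma)|\le3L\norm{\rho'_r}$. Summing \eqref{eq:incr} gives
\begin{equation}\label{eq:approx}
\bigl|U_r(x)-U_{r'}(x)-(Z_r-Z_{r'})\bigr|\le(4L^4+6L^3)\Lambda^{-1/2}g(r,r')\le\frac\kappa3\,g(r,r').
\end{equation}
This also holds with $y$ in place of $x$.

Since $r_0$ is greedy at $y$, we have $U_r(y)\le U_{r_0}(y)$. Two applications of \eqref{eq:approx} give $U_r(x)-U_{r_0}(x)\le(2\kappa/3)g(r,r_0)$. On the scale of $U$, the block containing $r_0$ thus has deficit at most $2\kappa/3$ at $x$. So does every block ranked ahead of it. By \eqref{eq:approx}, all these blocks are near-winning for $Z$. Hence (E3) gives $i_2,i_4\le24K^2$.

\emph{Step 5: multiply the weights.}
We have $J+1\le3L$ and $1+\log(2np)\le2L$, so
\[
\omega_j(r_0\mid x)\ge\bigl\{2(3L)^3(2L)^4\cdot8\Lambda\cdot4\Lambda^2\cdot(24K^2)^2\bigr\}^{-1}\ge L^{-60}.
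\]
Where \eqref{eq:rank} holds, the last term of \eqref{eq:node} and $D\le L$ give $\pi_R(s\mid x)\ge L^{-76}/8$. In the exceptional case at the target, this bound is divided by at most $p$. Finally, $(2^kD)^{-1}\ge(2L)^{-(k+1)}$. Substitution in \eqref{eq:path} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}
\begin{proof}
By symmetry, suppose $S_\gamma\ge0$. Proposition~\ref{prop:det}(a) and \eqref{eq:L} show that every $m\in\mathcal C_\gamma$ satisfies $|m-S_\gamma|\le L$. For such $m$, restrict the integral in \eqref{eq:pvalue} to $[m,m+1]$, which has Gaussian mass above $1/3$. Theorem~\ref{thm:stable} gives $Q_\gamma(m)\ge p^{-1}L^{-80(k+1)}$, and so
\[
p_\gamma(m)\le pL^{80(k+1)}e^{-(m-S_\gamma)^2/2}.
\]
This is at most $\alpha$ when $|m-S_\gamma|\ge b_k$. If $m\ge S_\gamma$, all points of $[m,m+1]$ are at least $S_\gamma$. The factor $p$ can then be omitted, and $m$ is rejected when $m-S_\gamma\ge a_k$. The length bound follows from $b_k\le\sqrt{2\log p}+a_k$. Under the last hypothesis, every $m\ge S_\gamma-b_k$ is at least $S_\gamma^{(2)}+1$, so the factor $p$ can be omitted on both sides.
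\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}
\begin{proof}
Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $c_0$ and the basis. Write $w(A_i)=1/V_{ii}$. For a function $f(x,a)$ put
\[
\norm f_n^2=\sum_iw(A_i)f(X_i,A_i)^2,\qquad\norm f_*^2=n\E\{w(A)f(X,A)^2\}.
\]
Let $\mathcal F$ consist of the functions that lie in the span of the basis within each arm. Rescaling a box $\mathcal Q$ to the unit cube, and using equivalence of norms on polynomials of bounded degree in boundedly many variables, gives
\begin{equation}\label{eq:poly}
\sup_{x\in\mathcal Q,\,a}f(x,a)^2\le C\,\E(f^2\mid X\in\mathcal Q),\qquad f\in\mathcal F .
\end{equation}
The same argument allows the supremum to range over a larger box of comparable volume.

\emph{Step 1: uniform approximation.}
We use the relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{Boucheron2005} in the following form. If a class of sets has shatter coefficient at most $e^{CL}$ on $2n$ points, then with probability at least $1-e^{-L}$ the empirical law $P_n$ of $n$ independent draws from $P$ satisfies
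\begin{equation}\label{eq:vc}
n|P_nG-PG|\le C'(\sqrt{L\,nPG}+L)\qquad\text{for all sets $G$ in the class}.
\end{equation}
Apply it to the sets $\{x\in\mathcal Q,\ w(a)f(x,a)^2>z\}$, where $f\in\mathcal F$, $z\ge0$, and the box $\mathcal Q$ restricts at most $D+1$ coordinates. The functions $wf^2$ lie in a space of bounded dimension, so the shatter coefficient is at most $\{p(2n+1)^2\}^{D+1}(Cn)^C$. Integrate \eqref{eq:vc} over $z$ and use \eqref{eq:poly}. For every such box containing at least $L^{40}$ participants, and all $f\in\mathcal F$, this gives
\begin{equation}\label{eq:equiv}
(1-\eta_0)\norm{f\ind_{\mathcal Q}}_*^2\le\norm{f\ind_{\mathcal Q}}_n^2\le(1+\eta_0)\norm{f\ind_{\mathcal Q}}_*^2,
\qquad\eta_0=L^{-19}.
\end{equation}
The number of participants in the box is also comparable to its expectation.

Fix a feasible region $R$, viewed also as a box, and restrict all functions to it. Let $\Pi$ be the empirical weighted projection onto $[B,A]$. By \eqref{eq:poly} and \eqref{eq:equiv}, all leverages, and hence all entries of $\Pi$, are $O(1/|R|)$.

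\emph{Step 2: a formula for the contrast.}
Put $\widetilde A=A-\E\{w(A)A\}/\E w(A)$. It is bounded away from zero and is orthogonal to every function of $X$ in the population inner product. For an eligible split, let $\Psi_s=[h_s,\widetilde Ah_s]$, and let $\Gamma_s$ be the empirical Gram matrix of $(I-\Pi)\Psi_s$. Replacing $Ah_s$ by $\widetilde Ah_s$ does not change $v_s$, so
\begin{equation}\label{eq:formula}
v_s/d_s=(I-\Pi)\Psi_s\beta_s,\qquad
\beta_s=\Gamma_s^{-1}(0,1)\trans\big/\sqrt{(\Gamma_s^{-1})_{22}} .
\end{equation}
The population counterpart $\Gamma_s^*$ is diagonal. Indeed, the first population residual is a function of $X$, and the second is $\widetilde A(h_s-\bar h_s)$, where $\bar h_s=\E(h_s\mid X\in R)$.

Both diagonal entries are of order $n_s$. This is clear for the second entry and for the upper bound on the first. For its lower bound, approximate the indicator of the smaller child by a polynomial $f$ from the basis. If $\sup_R|f|\le1/2$, the squared error on the smaller child is at least $cn_s$. Otherwise, the extension of \eqref{eq:poly} makes the squared error on the larger child at least $c|R|$.

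Apply \eqref{eq:equiv} on both children and minimize over the coefficients of $[B,A]$. This gives $(1-\eta_0)\Gamma_s^*\preceq\Gamma_s\preceq(1+\eta_0)\Gamma_s^*$, and therefore
\begin{equation}\label{eq:beta}
\beta_s=(\Gamma_{s,22}^*)^{-1/2}\bigl\{(0,1)\trans+O(\eta_0)\bigr\}.
\end{equation}

\emph{Step 3: parts (i) and (ii).}
Replacing $h_s$ by $h_s-1$ leaves \eqref{eq:formula} unchanged. For part (i), we may thus take $\Psi_s\beta_s$ to be supported on the smaller child. Its entries are $O(n_s^{-1/2})$, and those of its projection are $O(\sqrt{n_s}/|R|)$. This proves (i), since $u_s$ differs from $v_s/d_s$ by bounded coordinate factors.

For adjacent cuts, $\Psi_r-\Psi_{r-1}=e_i(1,\widetilde A_i)$ with $i=i(r)$. The entries of $(I-\Pi)\Psi_{r-1}$ are bounded, so $\norm{\Gamma_r-\Gamma_{r-1}}=O(1)$. The map $\Gamma\mapsto\beta$ is smooth and homogeneous of degree $-1/2$, and both matrices have eigenvalues of order $n_r$. Hence $\norm{\beta_r-\beta_{r-1}}=O(n_r^{-3/2})$. With $c=(1,\widetilde A_i)\beta_r$,
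\[
v_r/d_r-v_{r-1}/d_{r-1}=ce_i-c\,\Pi e_i+(I-\Pi)\Psi_{r-1}(\beta_r-\beta_{r-1}).
\]
By \eqref{eq:beta}, $|c|\asymp n_r^{-1/2}$. The last two terms have norm $O(1/n_r)$. This proves (ii).

\emph{Step 4: part (iii).}
Put $f_s=\widetilde A(h_s-\bar h_s)/(\Gamma_{s,22}^*)^{1/2}$, so $\norm{f_s}_*=1$. By \eqref{eq:beta}, $\langle v_s/d_s,f_s\rangle_*=1+O(\eta_0)$. Together with \eqref{eq:equiv}, this gives $\norm{v_s/d_s-f_s}_n^2=O(\eta_0)$.

For two splits, $wf_sf_{s'}$ is constant on each intersection of two children and an arm. If these children have sizes $n_1,n_2$, the constant is $O\{(n_1n_2)^{-1/2}\}$, and \eqref{eq:vc} bounds the error in the count by $C\sqrt{L\min(n_1,n_2)}$. Consequently
\[
u_s\trans u_{s'}=\langle f_s,f_{s'}\rangle_*+O(\sqrt{\eta_0}).
\]
Under the uniform law on $R$, splits on distinct variables have independent indicators. The conditional law of $X$ has density between $c_0^2$ and $c_0^{-2}$ relative to this law, so every variance changes by a factor in that range. The population Gram matrix of any number of splits on distinct variables therefore has eigenvalues in $[c_0^4,c_0^{-4}]$. For at most $L^8$ splits, the error has operator norm $O(L^8\sqrt{\eta_0})=O(L^{-3/2})$. This proves (iii).
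\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Step 1: a prior.}
Define $b$ by $2p\Phib(b)=1$, so $b\sim\sqrt{2\log p}$, and put $a=(1-\delta/2)b$. Let $\nu=\sum_jm_ju_j$, where the $m_j$ are independent and equal $-a,0,a$ with probabilities $q,1-2q,q$. Choose $q$ so that $q/(1-2q)=\phi(b)/\phi(b-a)$. Given $y$, the odds of $m_j=a\operatorname{sign}(S_j)$ against $m_j=0$ are $\exp\{a(|S_j|-b)\}$. The odds of the opposite sign against zero are at most one.

\emph{Step 2: the winner's target is ambiguous.}
Mills' ratio gives, for each fixed real $x$,
\[
p\,\Prob(|S_j|>b+x/b)\longrightarrow e^{-x}+(2/\delta)e^{-\delta x/2}.
\]
The $S_j$ are independent, so there is $x_0=x_0(\delta)$ such that $b\,\bigl|\max_j|S_j|-b\bigr|\le x_0$ with probability at least $3/4$ for all large $p$. On this event, two values of the selected target at distance $a$ each have posterior probability at least $c=e^{-x_0}/(2+e^{x_0})$.

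\emph{Step 3: coverage forces length.}
On the same event, an interval shorter than $a$ misses with posterior probability at least $c$. Its overall probability of missing is at most $\alpha$. With $\alpha_0=c/4$, we obtain $\Prob(\text{length}<a)\le1/4+\alpha/c\le1/2$ under the prior, and hence for some $\mu$. Finally, $a\ge(1-\delta)\sqrt{2\log p}$ for large $p$.
\end{proof}

\section{Further results and limits}\label{app:further}

\subsection{Why a condition on the covariates is needed}
Without Assumption~\ref{ass:design}(iii), selection bias can accumulate with depth. Fix $k$, and take $\sigma=1$, $V=I$ and an intercept-only basis. For $i=1,\ldots,k$, let $P_i$ contain $q$ treated participants with mean zero, and let $G_i$ contain $q$ controls with mean $(k-i+1)M$. Add $k$ treated participants and $2k$ controls with mean zero.

At depth $i-1$ of the leftmost branch, offer $q$ splits, each on its own binary covariate. The split indexed by $j\in P_i$ sends $G_i\cup(P_i\setminus\{j\})$ to the right. These splits have equal cell counts, and their estimates equal a common term plus a common positive multiple of $Y_j$. For sufficiently large $M$, all these estimates are positive with probability tending to one. The tree then keeps the largest outcome of each $P_i$.

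At depth $k$, offer one split, which sends the $k$ kept participants and $k$ of the remaining controls to the left. Thus $p=kq+1$. Its target is zero, but as $q\to\infty$,
\[
S_\gamma=\{1+o_P(1)\}\frac{k\sqrt{2\log q}}{2\sqrt k}=\{1+o_P(1)\}\sqrt{(k/2)\log p}.
\]
Any interval that contains the estimate and covers the target is at least this long. For $k>4$, this exceeds the bound of Theorem~\ref{thm:length} with $L\asymp\log p$. Parts (i) and (ii) of Assumption~\ref{ass:design} hold, because the arms are nearly balanced in each child and every variable has one cut.

\subsection{Leaf means of regression trees}
Theorems~\ref{thm:valid}--\ref{thm:length} use the contrasts only through their unit length, Lemma~\ref{lem:orth} and Assumption~\ref{ass:design}. They therefore apply to regression trees with $V=I$ whenever the normalized differences of child means satisfy that assumption. Suppose each child holds at least a fraction $\beta$ of its parent. For a leaf $R$ below $s_0,\ldots,s_k$, the unit vector $\ind_R/\sqrt{|R|}$ lies in the span of the constant vector and the $u_{s_i}$. Its coefficient on $u_{s_i}$ is at most $(1-\beta)^{(k-i)/2}$ in absolute value. Theorems~\ref{thm:valid} and~\ref{thm:length} bound every $|u_{s_i}\trans\varepsilon|$ by $b_{D-1}$. Hence, with probability at least $1-2\alpha-e^{-L}$, all leaves of the greedy tree satisfy
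\[
\sqrt{|R|}\,\frac{|\bar Y_R-\bar\mu_R|}{\sigma}\le\sqrt{2\log(1/\alpha)}+\frac{b_{D-1}}{1-\sqrt{1-\beta}} .
\]
For $D=O(\log n)$ and $L$ a power of $\log(np)$, the right side has order $\{\log p+\log n\log\log(np)\}^{1/2}$. This fixed-design bound for the greedy tree can be compared with the order $(\log n\log p)^{1/2}$ that \citet{Wager2015} show to be necessary, for polynomial $p$, when all balanced trees are covered with one critical value.

\end{document}
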